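# Lagrangian-Conic Relaxations: Orders of Convergence over the Completely Positive and Doubly Nonnegative Cones

Claude

*Autonomous unpublished manuscript*

**Abstract:** Arima, Kim, Kojima and Toh proved that the Lagrangian-conic relaxation of a conic optimization problem with copositive constraints converges as the multiplier $\lambda$ tends to infinity. They also proved that there is no duality gap if a level set is nonempty and bounded. We study the speed of this convergence for two cones of matrices of order $1+n$, assuming only the copositivity condition and feasibility of the primal and dual problems. Errors are measured from the dual optimal value.

For the completely positive cone, the error is $\kappa/\lambda+o(1/\lambda)$ with an explicit $\kappa$, and it vanishes at a finite $\lambda$ if and only if $\kappa=0$. The duality gap is zero if the normalizing matrix is positive semidefinite. For the doubly nonnegative (DNN) cone, the error is $O(\lambda^{-1/(2^n-1)})$, and this exponent is optimal up to an absolute constant factor. More precisely, for every $n\ge47$ we construct a bounded quadratic problem with linear and complementarity constraints and $0,\pm1$ data whose DNN relaxation is exact, but whose Lagrangian-DNN relaxation needs $\log_2\lambda\ge 2^{n-46}-1$ to reach the accuracy $1/(256n^6)$. The possible orders of convergence over DNN cones, as $n$ varies, are exactly the positive rational numbers.

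**Key words:** *Lagrangian-conic relaxation, completely positive cone, doubly nonnegative cone, order of convergence, duality gap*

**Mathematics Subject Classification:** *90C20, 90C22, 90C25, 90C26*

## 1 Introduction

We consider a feasible quadratic optimization problem (QOP) with linear and complementarity constraints:
$$
\zeta^*=\inf\left\{u^TQu+2c^Tu \;\middle|\; u\in\mathbb R^n_+,\ Au+b=0,\ u_iu_j=0\ ((i,j)\in\mathcal E)\right\},\tag{1.1}
$$
where $n\ge1$ and $\mathcal E\subset\{(i,j):1\le i<j\le n\}$. Lower bounds for $\zeta^*$ are obtained by lifting (1.1) to the completely positive (CPP) cone [4] or to the doubly nonnegative (DNN) cone. The Lagrangian-conic relaxations of [1, 2, 12] then move all homogeneous constraints into the objective with a single multiplier $\lambda$. Our subject is how large $\lambda$ must be for a given accuracy.

### 1.1 Framework

We work in the framework of [2], in the space $\mathbb S^{1+n}$ of symmetric matrices. For a cone $\mathbb K$ and matrices $Q^0,H^0,H^1$, consider the pair of conic optimization problems (COPs)
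$$
\zeta^p(\mathbb K)=\inf\left\{\langle Q^0,X\rangle \mid X\in\mathbb K,\ \langle H^0,X\rangle=1,\ \langle H^1,X\rangle=0\right\},\tag{1.2}
$$
$$
\zeta^d(\mathbb K)=\sup\left\{y_0 \mid Q^0+y_1H^1-y_0H^0\in\mathbb K^*\right\}.\tag{1.3}
$$
Several constraints $\langle Q^k,X\rangle=0$ with $Q^k\in\mathbb K^*$ can be merged into $H^1=\sum_kQ^k$ without changing either value [2, Lemma 2.1]. The Lagrangian-conic relaxation and its dual are
$$
\eta^p(\lambda,\mathbb K)=\inf\left\{\langle Q^0+\lambda H^1,X\rangle \mid X\in\mathbb K,\ \langle H^0,X\rangle=1\right\},\tag{1.4}
$$
$$
\eta^d(\lambda,\mathbb K)=\sup\left\{y_0 \mid Q^0+\lambda H^1-y_0H^0\in\mathbb K^*\right\}.\tag{1.5}
$$
Let $F(\mathbb K)$ be the feasible region of (1.2). The following conditions come from [2].

**Condition (I)** $F(\mathbb K)\ne\emptyset$ and $H^0,H^1\in\mathbb K^*$.

**Condition (II)** The cone $\mathbb K$ is convex and closed.

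**Condition (III)** Some level set $\{X\in F(\mathbb K):\langle Q^0,X\rangle\le\tilde\zeta\}$ is nonempty and bounded.

**Theorem 1.1** ([2, Theorem 2.6]). *Under Conditions (I) and (II), problems (1.4) and (1.5) have a common value $\eta(\lambda,\mathbb K)$. It is nondecreasing in $\lambda$ and tends to $\zeta^d(\mathbb K)\le\zeta^p(\mathbb K)$. If Condition (III) also holds, then $\zeta^d(\mathbb K)=\zeta^p(\mathbb K)$.*

We replace Condition (III) by the following.

**Condition (III)′** The dual COP (1.3) is feasible.

Under (I) and (II), Condition (III) implies (III)′. If (III)′ fails, then $\eta(\lambda,\mathbb K)=-\infty$ for every $\lambda$. Under (I), (II) and (III)′, the error
$$
\Delta(\lambda,\mathbb K)=\zeta^d(\mathbb K)-\eta(\lambda,\mathbb K)
$$
decreases to $0$. We say that the convergence is *finite* if the error vanishes for some $\lambda$. It has *order* $\alpha$ if the error is $\Theta(\lambda^{-\alpha})$ as $\lambda\to\infty$.

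### 1.2 Contribution

Let $\mathbb{CP}$ and $\mathbb D$ denote the CPP and DNN cones in $\mathbb S^{1+n}$. For these cones we strengthen Theorem 1.1 as follows.

**Theorem 1.2.**

(i) *Let Conditions (I) and (III)′ hold for $\mathbb{CP}$. Then $\lambda\Delta(\lambda,\mathbb{CP})$ tends to a finite constant $\kappa$, given in Theorem 3.3, and the convergence is finite if and only if $\kappa=0$. If $H^0$ is positive semidefinite, then $\zeta^d(\mathbb{CP})=\zeta^p(\mathbb{CP})$.*

(ii) *Let Conditions (I) and (III)′ hold for $\mathbb D$. Then $\Delta(\lambda,\mathbb D)=O(\lambda^{-1/(2^n-1)})$.*

(iii) *For every $n\ge47$ there is a QOP (1.1) with $20$ linear equations for which $\Delta(\lambda,\mathbb D)$ has an order $\alpha\le1/(2^{n-46}-1)$ and*
$$
\Delta(\lambda,\mathbb D)\ge\frac{\lambda^{-\alpha}}{128\,n^6}\quad\text{for every }\lambda\ge1.
$$

(iv) *Every positive rational number is the order of $\Delta(\lambda,\mathbb D)$ for some QOP (1.1).*

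*The QOPs in (iii) and (iv) have data in $\{0,\pm1\}$. Their linear constraints define a subset of the standard simplex, and they satisfy $\zeta^d(\mathbb D)=\zeta^p(\mathbb D)=\zeta^*$.*

The two cones therefore behave very differently. Over $\mathbb{CP}$ the only possible order is $1$, in every dimension. Over $\mathbb D$ the infimum $\alpha_n$ of the possible orders satisfies
$$
\frac1{2^n-1}\le\alpha_n\le\frac1{2^{n-46}-1}\qquad(n\ge47).\tag{1.6}
$$
The last assertion of (i) also fails for $\mathbb D$. Example 4.1 has a finite positive duality gap with $n=4$, which is the smallest possible $n$.

### 1.3 Related work

Kim and Kojima [11] extended the strong duality in Theorem 1.1 under a closedness condition or a relative interior condition, without rates. For mixed binary QOPs, Cifuentes, Dey and Xu [5] proved strong copositive duality when the linear constraints are bounded or the objective is convex. They constructed nearly optimal dual solutions in these cases, and showed that in general the dual may be infeasible or may fail to attain its value.

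Dickinson and Hildebrand [7] characterized the feasible directions of the copositive cone at a given matrix. The qualitative statements in Theorem 1.2 (i) can be derived from their characterization. Our Lemma 3.1 is a quantitative version of its sufficiency part, and it yields $\kappa$. An error of order $1/\lambda$ is classical for quadratic penalties under regularity assumptions [3], which we do not make.

Hölder error bounds on bounded sets are due to Sturm [18] for semidefinite systems and to Lourenço [13] for DNN systems; see [15] for explicit moduli. Under Condition (III), they imply Theorem 1.2 (ii). To dispense with boundedness, we follow the construction of nearly optimal solutions by Lourenço, Muramatsu and Tsuchiya [14] and keep track of norms. Related growth phenomena are studied in [16].

The lower bounds (iii) and (iv) are the principal new results. Sturm's worst-case example also applies to the DNN cone [13], but it uses equations $X_{tt}=X_{0,t+1}$, which Condition (I) excludes. We obtain a similar repeated squaring from linear and complementarity constraints alone, at the cost of one variable per squaring and a fixed overhead. For comparison, Hu [9] showed that the singularity degree of equality-generated SDP-RLT relaxations of binary programs is at most the number of independent equations, when that number is strictly between $0$ and $n$. In our setting, 20 equations suffice for every $n\ge47$.

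### 1.4 Paper outline

Section 2 fixes notation. Sections 3 and 4 prove parts (i) and (ii) of Theorem 1.2. Section 5 constructs the QOPs for parts (iii) and (iv), and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation and symbols

Rows and columns of matrices in $\mathbb S^{1+n}$ are indexed by $0,\dots,n$. We write $e^i$ for the $i$th coordinate vector and $M[x]=x^TMx$. The cones of positive semidefinite and of entrywise nonnegative matrices are $\mathbb S^{1+n}_+$ and $\mathbb N^{1+n}$, and
$$
\mathbb{CP}=\mathrm{co}\{xx^T:x\in\mathbb R^{1+n}_+\},\qquad \mathbb D=\mathbb S^{1+n}_+\cap\mathbb N^{1+n}.
$$
The elements of $\mathbb{CP}^*$ are the copositive matrices. Differentiating $M[x+te^i]$ at $t=0$ shows that
$$
M\text{ copositive},\ x\ge0,\ M[x]=0\quad\Longrightarrow\quad Mx\ge0.\tag{2.1}
$$
The letter $C$ denotes positive constants that may change from line to line. These constants, and those in $O(\cdot)$ and $\Theta(\cdot)$, depend on the instance.

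For both cones, $\Delta(\cdot,\mathbb K)$ is semialgebraic. A semialgebraic function that is positive for large $\lambda$ is asymptotic to a positive multiple of a rational power of $\lambda$ (see [8]). Hence the convergence either is finite or has a positive rational order.

### 2.2 Representation of QOP (1.1)

As in [2, Section 5], QOP (1.1) is represented by
$$
Q^0=\begin{pmatrix}0&c^T\\c&Q\end{pmatrix},\quad H^0=e^0(e^0)^T,\quad H^1=(b\ A)^T(b\ A)+\sum_{(i,j)\in\mathcal E}\left(e^i(e^j)^T+e^j(e^i)^T\right).
$$
Condition (I) then holds for both cones. A matrix $X\in\mathbb D$ is the Gram matrix of vectors $v_0,\dots,v_n$ with nonnegative inner products, and
$$
\langle H^1,X\rangle=\sum_k\Big\|b_kv_0+\sum_{i=1}^nA_{ki}v_i\Big\|^2+2\sum_{(i,j)\in\mathcal E}v_i^Tv_j.\tag{2.2}
$$
We call the vector inside the $k$th norm the *residual* of the $k$th equation.

## 3 The Lagrangian-CPP Relaxation

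Throughout this section, $\mathbb K=\mathbb{CP}$ and Condition (I) holds. We omit $\mathbb K$ from the notation. Let
$$
Z=\{x\in\mathbb R^{1+n}_+:H^1[x]=0\},\qquad J(x)=\{i:(H^1x)_i=0\}.
$$
We consider matrices $B\in\mathbb S^{1+n}$ with the following two properties.

(B1) $B[x]\ge0$ for every $x\in Z$.

(B2) If $x\in Z$ and $B[x]=H^0[x]=0$, then $(Bx)_i\ge0$ for every $i\in J(x)$.

Define
$$
\kappa(B)=\sup\left\{-2x^TBw-H^1[w]\;\middle|\;\begin{array}{l}x\in Z,\ B[x]=0,\ H^0[x]=1,\\ w\in\mathbb R^{1+n}_+,\ w^TH^1x=0\end{array}\right\},\tag{3.1}
$$
with $\kappa(B)=0$ if there is no such $x$. Since $w=0$ is allowed, $\kappa(B)\in[0,\infty]$.

The next proof starts from a minimal noncopositive principal submatrix, a standard device in copositivity tests; see [10].

**Lemma 3.1.** *Let $B$ satisfy (B1) and (B2). Let $\lambda_k\to\infty$ and $0\le\delta_k\to0$, and suppose that none of the matrices $G_k=B+\lambda_kH^1+\delta_kH^0$ is copositive.*

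(i) *If all $\delta_k$ are zero, then $\kappa(B)>0$.*

(ii) *$\liminf_k\lambda_k\delta_k$ is finite and is at most $\kappa(B)$.*

*Proof.* Choose a minimal index set $I$ such that the principal submatrix $(G_k)_I$ fails to be copositive for infinitely many $k$. After passing to a subsequence, we may assume that $\lambda_k>0$, that no $(G_k)_I$ is copositive, and that all proper principal submatrices of each $(G_k)_I$ are copositive. We identify $\mathbb R^I$ with the vectors supported in $I$.

Let $x^k$ minimize $G_k[x]$ over the nonnegative unit vectors of $\mathbb R^I$, and put $\theta_k=G_k[x^k]<0$. The support of $x^k$ is all of $I$. Thus $x^k$ is a local, and hence global, minimizer of the Rayleigh quotient on $\mathbb R^I$:
$$
G_k[z]\ge\theta_k\|z\|^2\qquad(z\in\mathbb R^I).\tag{3.2}
$$
We may assume that $x^k\to\bar x$. Dividing $G_k[x^k]<0$ by $\lambda_k$ and taking the limit gives $\bar x\in Z$. Since $B[x^k]\le\theta_k<0$, property (B1) gives $B[\bar x]=0$ and $\theta_k\to0$.

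We claim that
$$
\delta_kH^0\bar x\ge0\text{ for all }k\quad\Longrightarrow\quad(B\bar x)_i<0\text{ for some }i\in J(\bar x).\tag{3.3}
$$
If (3.3) fails, then $G_k\bar x\ge0$ for large $k$, because $(H^1\bar x)_i>0$ for $i\notin J(\bar x)$ by (2.1). Write $x^k=w+t\bar x$ with $w\ge0$ and $t>0$ maximal. The support of $w$ is a proper subset of $I$, so
$$
\theta_k=G_k[w]+t(2w+t\bar x)^TG_k\bar x\ge0.
$$
This contradiction proves (3.3).

If $H^0[\bar x]=0$, then $H^0\bar x\ge0$ by (2.1), and (3.3) contradicts (B2). Therefore $H^0[\bar x]>0$.

(i) Take $i$ from (3.3). In (3.1), let $x=\bar x/\sqrt{H^0[\bar x]}$ and let $w$ be a small positive multiple of $e^i$. This gives $\kappa(B)>0$.

(ii) Dividing (3.2) by $\lambda_k$ and taking the limit shows that $(H^1)_I$ is positive semidefinite. Let $L\subset\mathbb R^I$ be its kernel, so that $\bar x\in L$. Taking the limit in (3.2) for $z\in L$ gives $B[z]\ge0$ on $L$. Since $B[\bar x]=0$, it follows that $\bar x^TBz=0$ for all $z\in L$.

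Write $x^k=z^k+d^k/\lambda_k$ with $z^k\in L$ and $d^k\in L^\perp\cap\mathbb R^I$. Then $z^k\to\bar x$. From $\lambda_k\theta_k<0$ and $B[z^k]\ge0$ we obtain
$$
2(z^k)^TBd^k+B[d^k]/\lambda_k+H^1[d^k]+\lambda_k\delta_kH^0[x^k]<0.
$$
The last term is nonnegative and $H^1$ is positive definite on $L^\perp\cap\mathbb R^I$, so $\{d^k\}$ is bounded. Along a subsequence with $d^k\to d$,
$$
\limsup_k\lambda_k\delta_k\le\frac{-2\bar x^TBd-H^1[d]}{H^0[\bar x]}<\infty.\tag{3.4}
$$
The nonnegative vectors $w^k=\lambda_kx^k$ satisfy
$$
(w^k)^TH^1\bar x=0,\qquad \bar x^TBw^k=\bar x^TBd^k,\qquad H^1[w^k]=H^1[d^k].
$$
Hence $(\bar x,w^k)/\sqrt{H^0[\bar x]}$ is feasible in (3.1), and its value tends to the fraction in (3.4). That fraction is therefore at most $\kappa(B)$. □

We next identify the limit of $\eta(\lambda)$. Let $Z_0=\{x\in Z:H^0[x]=Q^0[x]=0\}$ and
$$
\zeta^\infty=\sup\left\{y\in\mathbb R\;\middle|\;(Q^0x-yH^0x)_i\ge0\text{ for all }x\in Z_0,\ i\in J(x)\right\}.\tag{3.5}
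$$
By (2.1), $H^0x\ge0$ on $Z_0$. Thus the inequalities in (3.5) hold exactly for the real numbers $y\le\zeta^\infty$.

**Lemma 3.2.** $\zeta^d=\min\{\zeta^p,\zeta^\infty\}$.

*Proof.* If $G=Q^0+\lambda H^1-yH^0$ is copositive, then $Gx\ge0$ for $x\in Z_0$ by (2.1), and so $y\le\zeta^\infty$. Together with weak duality, this proves "$\le$".

Conversely, let $y<\min\{\zeta^p,\zeta^\infty\}$ be real, and put $B=Q^0-yH^0$. Let $x\in Z$. If $H^0[x]>0$, then $xx^T/H^0[x]$ is feasible in (1.2), and so $B[x]>0$. If $H^0[x]=0$, then $xx^T$ is a recession direction of $F(\mathbb{CP})$. Since $\zeta^p>-\infty$, we get $B[x]=Q^0[x]\ge0$.

Thus (B1) holds and $\kappa(B)=0$. Property (B2) holds because $y\le\zeta^\infty$. By Lemma 3.1 (i), $B+\lambda H^1$ is copositive for some $\lambda$. Hence $y\le\zeta^d$. □

**Theorem 3.3.** *Suppose that Conditions (I) and (III)′ hold for $\mathbb{CP}$, and let $\kappa=\kappa(Q^0-\zeta^dH^0)$.*

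(i) *$\kappa<\infty$ and $\lim_{\lambda\to\infty}\lambda\Delta(\lambda)=\kappa$.*

(ii) *The convergence is finite if and only if $\kappa=0$.*

(iii) *If $H^0$ is positive semidefinite, then $\zeta^d=\zeta^p$.*

*Proof.* Let $B=Q^0-\zeta^dH^0$. Letting $y\uparrow\zeta^d$ in the preceding proof gives (B1), and $\zeta^d\le\zeta^\infty$ gives (B2).

(i) Suppose that $\lambda_k\to\infty$ and $\lambda_k\Delta(\lambda_k)\to\rho\in(0,\infty]$. Put $\delta_k=(1-1/k)\Delta(\lambda_k)$. For large $k$ we have $\zeta^d-\delta_k>\eta(\lambda_k)$, so $B+\lambda_kH^1+\delta_kH^0$ is not copositive. Lemma 3.1 (ii) shows that $\rho<\infty$ and $\rho\le\kappa$. Hence $\limsup\lambda\Delta(\lambda)$ is finite and at most $\kappa$.

Now let $(x,w)$ be feasible in (3.1), and put $x_\lambda=x+w/\lambda$. Substituting $x_\lambda x_\lambda^T/H^0[x_\lambda]$ into (1.4) gives
$$
-\Delta(\lambda)\le\frac{(B+\lambda H^1)[x_\lambda]}{H^0[x_\lambda]}=\frac{2x^TBw+H^1[w]}{\lambda}+O(\lambda^{-2}).
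$$
Since also $\Delta\ge0$, we obtain $\liminf\lambda\Delta(\lambda)\ge\kappa$.

(ii) If $\kappa=0$, then $B+\lambda H^1$ is copositive for some $\lambda$ by Lemma 3.1 (i), and $\Delta(\lambda)=0$. The converse follows from (i).

(iii) Here $H^0x=0$ on $Z_0$, so $\zeta^\infty=\pm\infty$. Condition (III)′ excludes $-\infty$, and Lemma 3.2 applies. □

**Remark 3.1.** For QOP (1.1), the matrix $H^0$ is positive semidefinite, and $\zeta^p(\mathbb{CP})=\zeta^*$ whenever $\zeta^p(\mathbb{CP})$ is finite [2, Lemma 3.1 and Theorem 3.2]. Consequently, if a single Lagrangian-CPP bound is finite, then
$$
\eta(\lambda,\mathbb{CP})=\zeta^*-\kappa/\lambda+o(1/\lambda).
$$
No variable needs to be bounded, including those in the complementarity constraints.

## 4 An Upper Bound for the Lagrangian-DNN Relaxation

We first bound the size of nearly optimal solutions of a linear matrix inequality.

**Lemma 4.1.** *Let $P$ be a polyhedron, $G$ an affine map into $\mathbb S^r$ with $r\ge1$, and $f$ a linear function. Suppose that $W=\{z\in P:G(z)\succeq O\}$ is nonempty and that $f^*=\sup_Wf$ is finite. Then there is a constant $C$ such that, for every $\delta\in(0,1]$, some $z\in W$ satisfies*
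$$
f(z)\ge f^*-\delta,\qquad\|z\|\le C\delta^{-(2^{r-1}-1)}.
$$

*Proof.* We use induction on $r$. The assertion is trivial if $f^*$ is attained. This is the case for $r=1$, where $W$ is a polyhedron. So let $r\ge2$, and suppose that $f^*$ is not attained. Choose $z^\circ\in W$ with $G(z^\circ)$ of maximal rank.

Suppose first that $G(z^\circ)v=0$ for some $v\ne0$. For $z\in W$, the kernel of $G((z+z^\circ)/2)$ is $\ker G(z)\cap\ker G(z^\circ)$. Maximality of the rank thus gives $G(z)v=0$. Add these linear equations to $P$ and compress $G$ to $v^\perp$. This leaves $W$ unchanged, and the induction hypothesis applies.

Suppose now that $G(z^\circ)\succ O$. The image of $P$ under $(G,f)$ is a polyhedron, so
$$
\{(G(z),f(z)):z\in W,\ f(z)\ge f^*-1\}
$$
is closed and convex. It is unbounded because $f^*$ is not attained. It therefore has a recession direction $(S,0)$ with $O\ne S\succeq O$. Every recession direction of the image of a polyhedron comes from a recession direction of the polyhedron. Thus $P$ has a recession direction $d$ with
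$$
G(z+td)=G(z)+tS,\qquad f(d)=0.
$$

Let $G'$ be the compression of $G$ to $\ker S$, and let $W'=\{z\in P:G'(z)\succeq O\}\supset W$. If $\ker S=\{0\}$, we set $W'=P$. For $z\in W'$ and $\delta\in(0,1]$, the point $z'=(1-\delta)z+\delta z^\circ$ satisfies
$$
G'(z')\succeq(\delta/C)I,\qquad\|G(z')\|\le C(1+\|z\|).
$$
Taking the Schur complement with respect to the block $G'(z')$, we see that
$$
z''=z'+td\in W\quad\text{for } t=C(1+\|z\|)^2/\delta,
$$
with $C$ independent of $z$ and $\delta$. Moreover, $f(z'')=(1-\delta)f(z)+\delta f(z^\circ)$. Letting $\delta\to0$ shows that $\sup_{W'}f=f^*$.

Put $k=2^{r-2}-1$. By induction, or by attainment in linear programming if $W'=P$, we can choose $z\in W'$ with $f(z)\ge f^*-\delta$ and $\|z\|\le C\delta^{-k}$. Then $f(z'')\ge f^*-C\delta$ and $\|z''\|\le C\delta^{-(2k+1)}$. Since $2k+1=2^{r-1}-1$, rescaling $\delta$ completes the proof. □

**Theorem 4.2.** *Let $\mathbb K=\mathbb S^{1+n}_+\cap\mathbb P$, where $\mathbb P$ is a polyhedral cone containing a positive definite matrix; for example, $\mathbb K=\mathbb D$. Under Conditions (I) and (III)′,*
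$$
\Delta(\lambda,\mathbb K)=O\left(\lambda^{-1/(2^n-1)}\right).
$$

*Proof.* The polyhedral cone $\mathbb P$ meets the interior of $\mathbb S^{1+n}_+$, so $\mathbb K^*=\mathbb S^{1+n}_++\mathbb P^*$ [17, Theorem 20.1]. Apply Lemma 4.1 with $r=1+n$ and
$$
z=(y_0,y_1,N)\in\mathbb R^2\times\mathbb P^*,\qquad G(z)=Q^0+y_1H^1-y_0H^0-N,\qquad f(z)=y_0.
$$
For each $\delta\in(0,1]$ we obtain $y_1\le C\delta^{-(2^n-1)}$ with $\Delta(y_1,\mathbb K)\le\delta$. The result follows because $\Delta$ is nonincreasing. □

The next example shows that Theorem 3.3 (iii) has no DNN counterpart.

**Example 4.1.** Consider
$$
\zeta^*=\inf\left\{u_1+u_2u_3\mid u\in\mathbb R^4_+,\ u_2=1+u_1,\ u_4=u_1+u_3-1\right\}.
$$
If $X\in F(\mathbb D)$, both residuals in (2.2) vanish. Hence $X_{23}=X_{03}+X_{13}$ and $X_{01}+X_{03}=1+X_{04}$, which give $\langle Q^0,X\rangle=X_{01}+X_{23}\ge1$. The point $u=(1,2,0,0)$ then shows that $\zeta^p(\mathbb D)=\zeta^*=1$.

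Since $Q^0$ is entrywise nonnegative, $\eta(\lambda,\mathbb D)\ge0$ for $\lambda\ge0$. For $0<\tau<1$, let $X$ be the Gram matrix of
$$
v_0=(\sqrt{1-\tau^2},0,\tau),\quad v_1=(0,1,0),\quad v_2=(1,1,0),\quad v_3=(0,0,1/\tau),\quad v_4=(-1,1,1/\tau).
$$
Then $X\in\mathbb D$, $X_{00}=1$ and $\langle Q^0,X\rangle=0$. Also, $\langle H^1,X\rangle=2\|v_0-(1,0,0)\|^2\to0$ as $\tau\to0$. Thus $\eta(\lambda,\mathbb D)=0$ for all $\lambda\ge0$, and
$$
\zeta^d(\mathbb D)=0<1=\zeta^p(\mathbb D).
$$
For $n\le3$ we have $\mathbb D=\mathbb{CP}$ [6], so Theorem 3.3 excludes a finite positive gap when $H^0\succeq O$.

## 5 QOPs with a Prescribed Order of Convergence

In this section $\mathbb K=\mathbb D$. We construct QOPs whose DNN relaxations imply equations
$$
X_{tt}=X_{t,p(t)}=X_{t+1,p(t)}.
$$
These give $\|v_t\|^2\le\|v_{t+1}\|\,\|v_{p(t)}\|$. A zero at the end of such a chain propagates to its beginning, whereas a small violation at the end allows much larger vectors at the beginning.

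### 5.1 Chains and their QOPs

A *chain* consists of

- integers $1\le s<m$,
- an index $p(t)\in\{1,\dots,t-1\}$ for each $t$ with $s<t<m$, and
- a pair $\{\mu,\nu\}$ with $1\le\mu<\nu\le m$ and $\nu>s$.

We require the pairs
$$
\{t,p(t)\},\quad\{t+1,p(t)\}\quad(s<t<m),\qquad\{\mu,\nu\}\tag{5.1}
$$
to be distinct. They form the edges of a graph on $\{1,\dots,m\}$. Let $N(t)$ consist of $t$ and its neighbors in this graph.

The *comparisons* of the chain are the triples $(t;t,p(t))$ and $(p(t);t,t+1)$ for $s<t<m$. A comparison $(l;i,j)$ stands for the equation $X_{li}=X_{lj}$. A nonempty family $a^1,\dots,a^r\in\{0,\pm1\}^m$ is *separating* if, for each comparison $(l;i,j)$, some $a^k$ agrees on $N(l)$ with $\pm(e^i-e^j)$. Select one such $k$ for each comparison. Let $R(l)$ be the set of indices selected for the comparisons with first entry $l$.

To a chain and a separating family we attach the following QOP in the $n=m+2r$ variables $u=(x,g,h)\in\mathbb R^m_+\times\mathbb R^r_+\times\mathbb R^r_+$:
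$$
\begin{array}{ll}
\text{minimize}&-2x_\mu x_\nu\\
\text{subject to}&\sum_tx_t+\sum_k(g_k+h_k)=1,\qquad x_m=0,\\
&g_k-h_k=(a^k)^Tx\qquad(k=1,\dots,r),\\
&x_lx_i=0\qquad(i\notin N(l)),\\
&x_lg_k=x_lh_k=0\qquad(k\in R(l)).
\end{array}\tag{5.2}
$$
It has $r+2$ linear equations and data in $\{0,\pm1\}$. The point with $x=0$ and $g_k=h_k=1/(2r)$ is feasible. We denote the Gram vectors belonging to $x_t,g_k,h_k$ by $v_t,v_k^+,v_k^-$.

Define exponents by
$$
\omega_1=\dots=\omega_s=0,\qquad\omega_{s+1}=1,\qquad\omega_{t+1}=2\omega_t-\omega_{p(t)}\quad(s<t<m).\tag{5.3}
$$
By induction, $\omega_s<\omega_{s+1}<\dots<\omega_m$. Hence $\beta=\omega_\mu+\omega_\nu$ satisfies $0<\beta<2\omega_m$. Put
$$
\alpha=\frac{\beta}{2\omega_m-\beta}.\tag{5.4}
$$

### 5.2 The order of convergence for a chain

**Lemma 5.1.** *For QOP (5.2), $\zeta^d(\mathbb D)=\zeta^p(\mathbb D)=\zeta^*=0$ and $\Delta(\lambda,\mathbb D)=O(\lambda^{-\alpha})$.*

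*Proof.* Let $X\in\mathbb D$ with $X_{00}=1$, and put $\epsilon_0=\langle H^1,X\rangle^{1/2}$. By (2.2), every residual has norm at most $\epsilon_0$. The first equation of (5.2) and the nonnegativity of the inner products show that every Gram vector has norm at most $1+\epsilon_0$. If $\epsilon_0\ge1$ and $\lambda\ge8$, it follows that
$$
\langle Q^0+\lambda H^1,X\rangle\ge(\lambda-8)\epsilon_0^2\ge0.
$$

Suppose that $\epsilon_0<1$, and fix $\epsilon\in(\epsilon_0,1]$. Put $\sigma_t=1$ for $t\le s$ and $\sigma_t=\|v_t\|+\epsilon$ for $t>s$. Then $\epsilon\le\sigma_t$ and $\|v_t\|\le2\sigma_t$ for $1\le t\le m$. The equation $x_m=0$ gives $\sigma_m\le2\epsilon$.

Let $(l;i,j)$ be a comparison with selected index $k$. Take the inner product of $v_l$ with the residual $v_k^+-v_k^--\sum_ta^k_tv_t$. Apart from $\pm(X_{li}-X_{lj})$, all nonzero terms belong to complementarity pairs, and their absolute values sum to at most $\epsilon^2$. Thus
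$$
|X_{li}-X_{lj}|\le\epsilon\|v_l\|+\epsilon^2\le3\epsilon\sigma_l.
$$
For $s<t<m$, the two comparisons associated with $t$ give
$$
\|v_t\|^2\le X_{t+1,p(t)}+3\epsilon\sigma_{p(t)}+3\epsilon\sigma_t\le5\sigma_{t+1}\sigma_{p(t)}+3\epsilon\sigma_t.
$$
We also have $\sigma_t^2\le\|v_t\|^2+2\epsilon\sigma_t$, $\ 5\epsilon\sigma_t\le(\sigma_t^2+25\epsilon^2)/2$ and $\epsilon^2\le\sigma_{t+1}\sigma_{p(t)}$. Together these yield
$$
\sigma_t^2\le35\,\sigma_{t+1}\sigma_{p(t)}.
$$

Put $\rho_t=\sigma_t\epsilon^{-\omega_t/\omega_m}$. By (5.3), $\rho_t^2\le35\rho_{t+1}\rho_{p(t)}$ for $s<t<m$. Moreover, $\rho_t=1$ for $t\le s$, and $\rho_m\le2$. Let $M=\max_t\rho_t$ be attained at $t_0$. If $t_0\le s$, then $M=1$. Otherwise, iterating
$$
\rho_{t+1}/M\ge(\rho_t/M)^2/35\qquad(t_0\le t<m)
$$
gives $\rho_m/M\ge35^{-2^m}$. In either case, $M$ is bounded independently of $X$ and $\epsilon$.

Consequently $X_{\mu\nu}\le4\sigma_\mu\sigma_\nu\le C\epsilon^{\beta/\omega_m}$, and we may let $\epsilon\downarrow\epsilon_0$. For $\lambda\ge8$ we obtain
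$$
\eta(\lambda,\mathbb D)\ge\min_{\epsilon_0\ge0}\left(\lambda\epsilon_0^2-2C\epsilon_0^{\beta/\omega_m}\right)=-C'\lambda^{-\alpha}
$$
with a constant $C'>0$. Hence $\zeta^d(\mathbb D)\ge0$. The feasible point with $x=0$ gives $\zeta^d(\mathbb D)\le\zeta^p(\mathbb D)\le\zeta^*\le0$. □

For the reverse estimate we construct DNN matrices that violate only the equation $x_m=0$. Let $\gamma=1/(2m)$.

**Lemma 5.2.** *Suppose that $\sigma_1,\dots,\sigma_m\in(0,1]$ satisfy*
$$
\sigma_t\le\gamma\sigma_{p(t)},\qquad\sigma_t^2\le\gamma\sigma_{t+1}\sigma_{p(t)}\qquad(s<t<m).\tag{5.5}
$$
*Then, for QOP (5.2) and every $\lambda\ge0$,*
$$
\Delta(\lambda,\mathbb D)\ge\frac{2\gamma\sigma_\mu\sigma_\nu-\lambda\sigma_m^2}{16n^3}.
$$

*Proof.* We may assume that the numerator is positive. Define $Y\in\mathbb S^m$ by $Y_{tt}=\sigma_t^2$ for all $t$, by
$$
Y_{t,p(t)}=Y_{t+1,p(t)}=\sigma_t^2\quad(s<t<m),\qquad Y_{\mu\nu}=\gamma\sigma_\mu\sigma_\nu,
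$$
and by $Y_{li}=0$ for $i\notin N(l)$. This is consistent because the pairs (5.1) are distinct. Every comparison $(l;i,j)$ satisfies $Y_{li}=Y_{lj}$. Therefore
$$
(Ya^k)_l=0\qquad(k\in R(l)).\tag{5.6}
$$

By (5.5), the matrix $\widehat Y=(Y_{ij}/(\sigma_i\sigma_j))$ has unit diagonal and off-diagonal entries in $[0,\gamma]$. Hence $\widehat Y\succeq I/2$, and $Y$ is the Gram matrix of a basis $y_1,\dots,y_m$ of $\mathbb R^m$. Define $y_k^\pm\in\mathbb R^m$ by
$$
y_t^Ty_k^\pm=\max\{\pm(Ya^k)_t,0\}\qquad(t=1,\dots,m).
$$
Comparing inner products with the basis shows that $y_k^+-y_k^-=\sum_ta^k_ty_t$. Since $|(Ya^k)_t|\le3\sigma_t/2$ and $\widehat Y^{-1}\preceq2I$, we have $\|y_k^\pm\|^2\le9m/2$.

In $\mathbb R^{m+1}$, put
$$
v_t=(y_t,0),\qquad v_k^\pm=(y_k^\pm,3\sqrt m),\qquad v_0=\sum_{t=1}^mv_t+\sum_{k=1}^r(v_k^++v_k^-).
$$
All inner products among these vectors are nonnegative, and $0<\|v_0\|^2\le n^2\cdot27m/2\le16n^3$. Let $X$ be their Gram matrix divided by $\|v_0\|^2$. Then $X\in\mathbb D$ and $X_{00}=1$.

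All complementarity terms in (2.2) vanish, by (5.6) and the zero pattern of $Y$. All residuals vanish except that of $x_m=0$. Therefore
$$
\eta(\lambda,\mathbb D)\le\langle Q^0+\lambda H^1,X\rangle=\frac{-2\gamma\sigma_\mu\sigma_\nu+\lambda\sigma_m^2}{\|v_0\|^2}.
$$
The assertion follows from $\zeta^d(\mathbb D)=0$. □

We apply Lemma 5.2 to the numbers defined for $\tau>0$ by
$$
\sigma_1=\dots=\sigma_s=1,\qquad\sigma_{s+1}=\tau,\qquad\sigma_{t+1}=\frac{\sigma_t^2}{\gamma\sigma_{p(t)}}\quad(s<t<m).\tag{5.7}
$$

**Lemma 5.3.** *For QOP (5.2), $\Delta(\lambda,\mathbb D)=\Theta(\lambda^{-\alpha})$.*

*Proof.* By (5.3) and (5.7), $\sigma_t=c_t\tau^{\omega_t}$ with constants $c_t>0$. Since $\omega_t>\omega_{p(t)}$ for $s<t<m$, the hypotheses of Lemma 5.2 hold for all small $\tau$. Thus
$$
\Delta(\lambda,\mathbb D)\ge c'\tau^\beta-c''\lambda\tau^{2\omega_m}
$$
with constants $c',c''>0$. For large $\lambda$, choose $\tau$ so that $c''\lambda\tau^{2\omega_m}=c'\tau^\beta/2$. Then $\tau$ is small, and the right side is a positive multiple of $\lambda^{-\alpha}$. Lemma 5.1 gives the matching upper bound. □

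**Example 5.1.** Take $s=2$, $m=4$, $p(3)=1$, $\{\mu,\nu\}=\{2,3\}$, $a^1=e^3-e^1$ and $a^2=e^3-e^4$. Then $\beta=1$ and $\omega_4=2$. The order $1/3$ thus occurs with $n=8$.

### 5.3 A chain with eighteen separating vectors

To come close to Theorem 4.2, the exponents must almost double at each step while $r$ stays bounded. The first requirement asks that $p(t)$ be far below $t$. The second asks that each index be used only a bounded number of times as a value of $p$. We meet both with $p(t)\approx t/2$.

Let $s=9$ and $m\ge11$. Partition the positive integers into the blocks $T_j=\{9j+1,\dots,9j+9\}$, $j\ge0$. Put $d_j=1$ for odd $j$ and $d_j=3$ for even $j$. For $t\in T_j$ with $t\ge9$, define $p(t)$ by
$$
p(t)\in T_{\lfloor j/2\rfloor},\qquad p(t)\equiv t-d_j\pmod 9.\tag{5.8}
$$
The value $p(9)=6$ serves only to define $\{\mu,\nu\}=\{p(9),9+1\}=\{6,10\}$. For $j\ge1$,
$$
t-p(t)=\begin{cases}9\lceil j/2\rceil+d_j-9&\text{for the first }d_j\text{ elements }t\text{ of }T_j,\\ 9\lceil j/2\rceil+d_j&\text{for the other elements }t\text{ of }T_j.\end{cases}\tag{5.9}
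$$
In particular, $p(10)=9$ and $p(t)\le t-2$ for $t\ge11$.

**Lemma 5.4.**

(i) *These data form a chain that has a separating family with $r=18$.*

(ii) *$\beta=1$ and $\omega_m\ge2^{m-11}$.*

(iii) *The associated QOP satisfies $\Delta(\lambda,\mathbb D)\ge\lambda^{-\alpha}/(128n^6)$ for every $\lambda\ge1$.*

*Proof.* (i) Fix $l\in T_j$. Any $t$ with $p(t)=l$ lies in $T_{2j}$ or $T_{2j+1}$, and each of these blocks contains at most one such $t$. Hence each pair $\{l,i\}$ listed in (5.1) arises in one of the following six ways, and each way occurs at most once.

| Other endpoint $i$ | $i-l$ modulo $9$ |
|---|---|
| $p(l)$ | $-1$ or $-3$ |
| $p(l-1)$ | $-2$ or $-4$ |
| $t$, where $t\in T_{2j+1}$ and $p(t)=l$ | $1$ |
| $t+1$, where $t\in T_{2j+1}$ and $p(t)=l$ | $2$ |
| $t$, where $t\in T_{2j}$ and $p(t)=l$ | $3$ |
| $t+1$, where $t\in T_{2j}$ and $p(t)=l$ | $4$ |

The numbers $0,\pm1,\dots,\pm4$ are distinct modulo $9$. Thus the pairs (5.1) are distinct, and the elements of $N(l)$ have distinct residues.

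Let $\chi_z\in\{0,1\}^m$ be the indicator vector of the residue class $z$. In every comparison $(l;i,i')$, we have $i,i'\in N(l)$ and $i-i'\equiv\pm1$ or $\pm3$. The 18 vectors $\chi_z-\chi_{z+d}$, with $z\in\mathbb Z/9\mathbb Z$ and $d\in\{1,3\}$, therefore form a separating family.

(ii) We have $\beta=\omega_6+\omega_{10}=1$. By (5.3), $\omega_t\le2^{t-10}$ for all $t$, and $\omega_{p(t)}=0$ for $t\in T_1$. Dividing the recursion by $2^{t-9}$ and summing gives
$$
\frac{\omega_m}{2^{m-10}}=1-\sum_{t=10}^{m-1}\frac{\omega_{p(t)}}{2^{t-9}}\ge1-\frac12\sum_{j\ge2}\sum_{t\in T_j}2^{p(t)-t}.
$$
By (5.9), the inner sum equals
$$
2^{-9\lceil j/2\rceil}\left(d_j2^{9-d_j}+(9-d_j)2^{-d_j}\right)\le260\cdot2^{-9\lceil j/2\rceil}.
$$
Since $130\sum_{j\ge2}2^{-9\lceil j/2\rceil}<130(2^{-9}+2^{-16})<1/2$, we obtain $\omega_m\ge2^{m-11}$.

(iii) Put $\xi=\lambda^{-\alpha}\le1$, and take $\tau=\gamma^2\xi$ in (5.7). The ratios $q_t=\sigma_{t+1}/\sigma_t$ satisfy $q_t=1$ for $t<9$, $q_9=\gamma^2\xi$, and
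$$
q_t=\gamma^{-1}\prod_{l=p(t)}^{t-1}q_l\qquad(10\le t<m).
$$
We claim that
$$
q_t\le\gamma\,\xi^{\omega_{t+1}-\omega_t}\qquad(9\le t<m).
$$
This holds for $q_9$ and for $q_{10}=\gamma\xi$. For $t\ge11$, the product contains at least two factors with $l\ge9$. Induction then gives $q_t\le\gamma\xi^{\omega_t-\omega_{p(t)}}$, which is the claim by (5.3).

The claim shows that all $\sigma_t$ lie in $(0,1]$, that (5.5) holds, and that $\sigma_m\le\gamma^2\xi^{\omega_m}$. Since $\alpha=1/(2\omega_m-1)$, we have $\lambda\xi^{2\omega_m}=\xi$. Lemma 5.2 and $\gamma\ge1/(2n)$ now give
$$
\Delta(\lambda,\mathbb D)\ge\frac{(2\gamma^3-\gamma^4)\xi}{16n^3}\ge\frac{\xi}{128n^6}.\qquad\square
$$

The following theorem collects the results of this section and completes the proof of Theorem 1.2.

**Theorem 5.5.** *Every QOP of the form (5.2) satisfies $\zeta^d(\mathbb D)=\zeta^p(\mathbb D)=\zeta^*$. Moreover:*

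(i) *For every $n\ge47$, one of these QOPs has $n$ variables, $20$ linear equations and an order $\alpha\le1/(2^{n-46}-1)$, and satisfies $\Delta(\lambda,\mathbb D)\ge\lambda^{-\alpha}/(128n^6)$ for all $\lambda\ge1$. For this QOP, $\Delta(\lambda,\mathbb D)\le1/(256n^6)$ requires $\log_2\lambda\ge2^{n-46}-1$.*

(ii) *Every positive rational number is the order for one of these QOPs.*

*Proof.* The first assertion is part of Lemma 5.1.

(i) Apply Lemmas 5.3 and 5.4 with $m=n-36$. Then $1/\alpha=2\omega_m-1\ge2^{n-46}-1$. The last assertion follows from the lower bound and the monotonicity of $\Delta$.

(ii) Let $k,l$ be positive integers. Take
$$
s=1,\qquad m=4(k+l)+1,\qquad p(t)=t-1,\qquad\mu=4k-1,\qquad\nu=4k+3.
$$
The three types of pairs in (5.1) have differences $1$, $2$ and $4$, so all the pairs are distinct. The vectors $e^i-e^j$, one for each comparison $(\cdot\,;i,j)$, form a separating family. Here $\omega_t=t-1$, so $\beta=8k$ and $2\omega_m=8(k+l)$. By Lemma 5.3, the order is $k/l$. □

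**Remark 5.1.** Giving each constraint its own multiplier does not remove the slow convergence. If $H^1=\sum_kQ^k$ with $Q^k\in\mathbb D^*$ and $Q^0+\sum_kz_kQ^k-y_0H^0\in\mathbb D^*$, then $y_0\le\eta(\max_kz_k,\mathbb D)$. The lower bound on $\lambda$ in Theorem 5.5 (i) therefore applies to $\max_kz_k$.

## 6 Concluding Remarks

Under the copositivity condition and primal and dual feasibility, the Lagrangian-CPP relaxation converges to the dual value either finitely or with order exactly one. The Lagrangian-DNN relaxation can have any positive rational order, and its worst order in dimension $n$ is $\Theta(2^{-n})$. In our examples the DNN relaxation itself is exact, so the whole error is caused by moving the constraints into the objective.

The two sides of (1.6) differ asymptotically by the factor $2^{46}$, which we have not tried to minimize. The exact value of $\alpha_n$ remains open. Our construction also uses general complementarity constraints, so it does not determine the worst order when all complementarity constraints come from binary variables.
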